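\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\bfp}{\mathbf p}
\newcommand{\hF}{h_{\mathcal F}}

\begin{document}

\title{A Short Barycentric Analysis of the\\ Nonsmooth Control Barrier Function for\\ Coverage Hole Prevention with Quadcopters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the validity theorem of Funada et al.\ for the nonsmooth control barrier function (NCBF) that prevents a hole among three circular fields of view. As in their work, the three centers are noncollinear and the velocity inputs are unrestricted. Two identities for the motion of the radical center replace the componentwise differentiation in the original proof, and they yield the same three cases in which a gradient vanishes. They also give one explicit input that meets all constraints of a trio at once. For an almost-active tolerance below $1/3$, we find the exact set of states on which these constraints are feasible. It is an open neighborhood of the safe set, but it is not the whole state space, so the original feasibility claim needs this restriction on its domain. If the class-$\mc K$ function is cubic, the NCBF is valid on all of this neighborhood, with no exceptional states.
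\end{abstract}

\section{Introduction}

A team of quadcopters with downward-facing cameras can observe a region too large for any one of them. Even when the fields of view (FOVs) of three neighbors overlap in pairs, however, they may enclose a patch of ground that no camera sees. Funada et al.~\cite{Funada23} prevent such holes by passing each quadcopter's nominal input through a quadratic program (QP) whose constraints come from a nonsmooth control barrier function (NCBF). Their main theoretical result \cite[Theorem~5]{Funada23} asserts that this NCBF is valid apart from three exceptional cases. This paper derives that result from one short lemma and determines the domain on which it holds.

\subsection{Related Work}

Boolean compositions of barrier functions and their almost-active constraints are developed in \cite{Glotfelter18}, and switching constraints are treated in \cite{Glotfelter19}. The work \cite{Funada20} applies these tools to visual coverage, detecting a hole from the position of a vertex of the power diagram \cite{Aurenhammer87}. That criterion is closely related to the critical point theory of the power distance \cite{vanManen05}.

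The closest work is \cite{Funada23}, which contains the only earlier proof of the validity theorem that we know. It introduces an adapted coordinate frame, solves for the radical center, and computes twelve partial derivatives of barrier components in three appendices. Two of its observations are also our starting point: the radical center stays on a fixed line when only one quadcopter moves, and three of the components are ratios of areas. That proof shows that each gradient is nonzero outside the exceptional cases. It infers from this that the constraints can be met together, and it assumes that the resulting controller is measurable and locally bounded.

Both steps need care in general. Constraints that are feasible separately may conflict \cite{Breeden23,Mousavi26}, and a QP controller may be unbounded near a state where the input has no effect on a constraint \cite{Alyaseen23}. The work \cite{Alyaseen24} bounds a QP controller by comparing its cost with that of an input assumed to be strictly feasible. We borrow this comparison and construct the input explicitly. Differentiating a Voronoi vertex through the equations that define it is also a familiar technique; see, e.g., \cite{Parigi14}.

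\subsection{Proposed Approach and Contributions}

Instead of computing gradients, we ask which rates of change of the components one quadcopter can produce. The answer is simple in barycentric coordinates. The contributions, all for trios with noncollinear centers and unrestricted velocity inputs, are the following.
\begin{itemize}
\item[(a)] Two identities (Lemma~\ref{lem:rates}) replace the four lemmas and three appendices of \cite{Funada23} and give the same exceptional cases. No coordinate frame or formula for the radical center is needed.
\item[(b)] For a tolerance $0<\epsilon<1/3$, the same identities show exactly where the constraints of one trio are jointly feasible. They are feasible on a neighborhood of the safe set. They are infeasible at some unsafe states that \cite{Funada23} does not list as exceptional (Remark~\ref{rem:example}).
\item[(c)] On that neighborhood, the QP controller of one trio is measurable and locally bounded if the class-$\mc K$ function vanishes to second order at zero. The exceptional cases can then be dropped.
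\end{itemize}
These statements form Theorem~\ref{thm:main}, whose whole proof is in Section~\ref{ssec:valid} and uses no cited result. For completeness, we also prove the known hole criterion and the known invariance theorem. Theorem~\ref{thm:main} does not depend on them.

\section{Preliminaries}\label{sec:pre}

This section fixes the notions of solution and validity. Consider $\dot x=u(x,t)$ with $u$ measurable and locally bounded. Solutions are taken in the sense of Filippov. Thus $x(\cdot)$ is absolutely continuous and, for almost every $t$, the velocity $\dot x(t)$ is a convex combination of limits of $u(x',t)$ as $x'\to x(t)$.

Let $h=\max_{g\in\mc H}g$, where $\mc H$ is a finite family of smooth functions, called components. The safe set is $\{h\ge0\}$. Given $\epsilon>0$, the almost-active components at $x$ are
\[
\mc H_\epsilon(x)=\{g\in\mc H\mid h(x)-g(x)\le\epsilon\}.
\]
Throughout, $\alpha$ is a locally Lipschitz extended class-$\mc K$ function, so it is strictly increasing and $\alpha(0)=0$. The barrier constraints are
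\begin{equation}\label{eq:central}
\nabla g(x)^\top u\ge-\alpha(h(x)),\qquad\forall g\in\mc H_\epsilon(x).
\end{equation}
The associated QP minimizes $(u-u_{\rm nom})^\top W(u-u_{\rm nom})$ subject to \eqref{eq:central}. Here $W$ is a positive definite matrix, and the nominal input $u_{\rm nom}$ is measurable and locally bounded.

\begin{definition}\label{def:valid}
Let $\mc D$ be an open set containing the nonempty safe set. We call $h$ a valid NCBF on $\mc D$ if, for some $\epsilon$ and $\alpha$, the QP is feasible throughout $\mc D$ and its minimizer is measurable and locally bounded.
\end{definition}

This is the criterion of \cite[Theorem~3]{Glotfelter18}, as quoted in \cite[Theorem~1]{Funada23}. In its place, \cite[Remark~1]{Funada23} checks that the safe set is nonempty and that no almost-active component has zero gradient. We treat both criteria.

\section{Problem Statement}

\subsection{Quadcopters and Environment}

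We use the model of \cite{Funada23}. Quadcopter~$l$ has state $\bfp_l=(c_l,z_l,\lambda_l)$, consisting of its horizontal position $c_l\in\R^2$, altitude $z_l$, and focal length $\lambda_l$. It obeys $\dot\bfp_l=u_l\in\R^4$. Its FOV $\mc F_l$ is the closed disk with center $c_l$ and radius $R_l=rz_l/\lambda_l$, where $r>0$ is a constant.

For three quadcopters $i,j,k$, write $\bfp=(\bfp_i,\bfp_j,\bfp_k)$. Their centers are also denoted by $I,J,K$, and $JK$ is the line through $J$ and $K$. Sums, maxima, and minima over $l$ run over $\{i,j,k\}$.

\begin{assumption}\label{asm}
The altitudes and focal lengths are positive, and $I,J,K$ are not collinear.
\end{assumption}

Noncollinearity is equivalent to \cite[Assumption~1]{Funada23}. Let $\mc S$ be the open set of states $\bfp$ satisfying Assumption~\ref{asm}. All states and trajectories of a trio are taken in $\mc S$.

\subsection{Power Diagram and Holes}

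The power of a point $q$ with respect to $\mc F_l$ is $d_l(q)=\|q-c_l\|^2-R_l^2$. The radical axis $L_{ij}=\{d_i=d_j\}$ is a line perpendicular to $IJ$. The three axes meet in the radical center $v$. It solves a nonsingular linear system, so it depends smoothly on $\bfp\in\mc S$.

The trios used by the controller are triangles of the triangulation dual to the team's power diagram whose FOVs intersect pairwise. In particular, no quadcopter has smaller power at $v$ than the members of the trio. We take these triangles to lie in the mission space.

\begin{definition}
A trio has a hole if some point of $\triangle IJK$ lies in no FOV.
\end{definition}

Since FOVs are closed, this agrees with \cite[Definition~6]{Funada23}, where a hole is understood to have nonempty interior.

The collection of trios containing Quadcopter~$i$ is constant on intervals $[\tau_i^{\rm k},\tau_i^{{\rm k}+1})$, where $\tau_i^1$ is the initial time and $\tau_i^{\rm k}\to\infty$. A time-dependent set is hybrid forward invariant \cite{Glotfelter19} if every solution that belongs to it at these switching times belongs to it at all times.

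\section{Prevention of Coverage Holes}

We first write the NCBF of \cite{Funada23} in barycentric coordinates. We then recall why its distributed constraints prevent holes, and finally prove its validity.

\subsection{Control Barrier Functions in Barycentric Form}

Define the barycentric coordinates $\beta_i,\beta_j,\beta_k$ of $v$ by
\begin{equation}\label{eq:bary}
v=\sum_l\beta_lc_l,\qquad\sum_l\beta_l=1.
\end{equation}
Because the three powers agree at $v$, the quantity
\begin{equation}\label{eq:hF}
\hF=R_l^2-\|v-c_l\|^2
\end{equation}
is the same for $l=i,j,k$. These four functions are smooth on $\mc S$. The NCBF of the trio is
\begin{equation}\label{eq:h}
h=\max\{-\beta_i,\,-\beta_j,\,-\beta_k,\,\hF\}.
\end{equation}
Indeed, by Cramer's rule, the signed area ratios $h_{JKI}$, $h_{KIJ}$, $h_{IJK}$ of \cite{Funada23} are $\beta_i$, $\beta_j$, $\beta_k$, respectively.

\begin{theorem}[\cite{Funada20}; {\cite[Theorem~3]{Funada23}}]\label{thm:hole}
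Under Assumption~\ref{asm}, a trio has a hole if and only if $h<0$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Distributed Constraints for Preventing a Hole}

Following \cite{Funada23}, each member of a trio takes one third of \eqref{eq:central}. For Quadcopter~$i$, the constraints are
\begin{equation}\label{eq:dist}
\frac{\partial g}{\partial\bfp_i}^{\!\top}u_i\ge-\frac13\alpha(h),\qquad\forall g\in\mc H_\epsilon(\bfp).
\end{equation}
The components in \eqref{eq:h} are common to the three members, so their constraints add up to \eqref{eq:central}. Let $\mc C_i$ be the time-dependent set on which $h\ge0$ for every current trio containing $i$. The proof below is the standard barrier argument; cf.\ \cite{Glotfelter18,Alyaseen24}.

\begin{theorem}[{\cite[Theorem~4]{Funada23}}]\label{thm:inv}
Let Assumption~\ref{asm} hold, and let the controllers be measurable and locally bounded. Suppose that all members of each current trio satisfy \eqref{eq:dist} whenever its state is in an open set $\mc D\supset\{h\ge0\}$. Then every $\mc C_i$ is hybrid forward invariant.
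\end{theorem}
\begin{proof}
Otherwise, for some trio, a switching interval contains an interval $[t_1,t_2]$ with $h=0$ at $t_1$ and $h<0$ on $(t_1,t_2]$. Shorten it so that the state stays in $\mc D$. As $h$ is locally Lipschitz, it is absolutely continuous along the solution.

Take a time at which $h$ and $\bfp$ are differentiable and the Filippov inclusion holds, and a component $g$ equal to $h$ at that time. Then $h-g$ is at a minimum, so $\dot h=\nabla g^\top\dot\bfp$. At all nearby states $g$ is almost active, so $\nabla g^\top u\ge-\alpha(h)$ there. This inequality passes to limits and convex combinations. Hence $\dot h\ge-\alpha(h)>0$ almost everywhere on $[t_1,t_2]$, which contradicts $h<0$ at $t_2$.
\end{proof}

\subsection{Validity of the CBFs}\label{ssec:valid}

Let $\nu\ne0$ be the vector to $I$ from its orthogonal projection on $JK$. Thus, for some $\theta\in\R$,
\begin{equation}\label{eq:nu}
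\nu=c_i-\theta c_j-(1-\theta)c_k,\qquad\nu\perp c_k-c_j.
\end{equation}
In this subsection only Quadcopter~$i$ moves, so $\dot g$ stands for $(\partial g/\partial\bfp_i)^\top u_i$. We write $w=\dot c_i$ for its horizontal velocity.

\begin{lemma}\label{lem:rates}
Under Assumption~\ref{asm}, $\dot v=s\nu$ for a scalar $s$, and
\begin{align}
\dot h_{\mc F}&=-2\beta_i\|\nu\|^2s,\label{eq:rateF}\\
\sum_l\dot\beta_lc_l&=s\nu-\beta_iw.\label{eq:rateB}
\end{align}
Every pair $(s,w)\in\R\times\R^2$ is produced by some input $u_i$. In particular, if $\beta_i\neq0$, the four rates $\dot h_{\mc F},\dot\beta_i,\dot\beta_j,\dot\beta_k$ can be prescribed freely, subject only to $\sum_l\dot\beta_l=0$.
\end{lemma}
\begin{proof}
The point $v$ stays on the fixed line $L_{jk}$, which has direction $\nu$. Hence $\dot v=s\nu$. Differentiating \eqref{eq:bary} gives \eqref{eq:rateB} and $\sum_l\dot\beta_l=0$. Differentiating \eqref{eq:hF} for $l=j$ and $l=i$ gives
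\[
\tfrac12\dot h_{\mc F}=-s(v-c_j)^\top\nu=R_i\dot R_i-(v-c_i)^\top(s\nu-w).
\]
By \eqref{eq:bary} and \eqref{eq:nu}, we have $(c_i-c_j)^\top\nu=\|\nu\|^2$ and $(v-c_j)^\top\nu=\beta_i\|\nu\|^2$. So the first equality is \eqref{eq:rateF}, and the second is
\begin{equation}\label{eq:rateR}
R_i\dot R_i=-\|\nu\|^2s-(v-c_i)^\top w.
\end{equation}
To produce a given $(s,w)$, take $\dot R_i$ from \eqref{eq:rateR} and apply
\begin{equation}\label{eq:input}
u_i=(w,\ \lambda_i\dot R_i/r,\ 0).
\end{equation}
Finally, if $\beta_i\ne0$, insert the desired rates, solve \eqref{eq:rateF} for $s$, and then solve \eqref{eq:rateB} for $w$. These rates are attained because, for noncollinear centers, \eqref{eq:rateB} and $\sum_l\dot\beta_l=0$ determine the $\dot\beta_l$.
\end{proof}

The lemma suggests that the constraints conflict only when they require all three $\beta_l$ to decrease. We therefore consider the states at which some $-\beta_l$ is not almost active:
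\begin{equation}\label{eq:domain}
\mc D_\epsilon=\Big\{\bfp\in\mc S\ \Big|\ h+\max_l\beta_l>\epsilon\Big\}.
\end{equation}
This set is open. Since $\max_l\beta_l\ge1/3$, it contains $\{h>\epsilon-1/3\}$, and so it contains the safe set when $\epsilon<1/3$. Let $u_i^*$ denote the minimizer of Quadcopter~$i$'s QP, which has a cost as in Section~\ref{sec:pre} and the constraints \eqref{eq:dist} of the given trio.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, with inputs in $\R^4$.
\begin{itemize}
\item[(a)] A component $g$ of \eqref{eq:h} has $\partial g/\partial\bfp_i=0$ exactly in the following cases:
\begin{align*}
&\text{\rm(E1)}\quad g=\hF\ \text{ and }\ v\in JK;\\
&\text{\rm(E2)}\quad g=-\beta_k\ \text{ and }\ L_{ij}=JK;\\
&\text{\rm(E3)}\quad g=-\beta_j\ \text{ and }\ L_{ki}=JK.
\end{align*}
\item[(b)] Let $0<\epsilon<1/3$. For every $\alpha$, the constraints \eqref{eq:dist} are feasible if and only if $\bfp\in\mc D_\epsilon$. The same holds for \eqref{eq:central}.
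\item[(c)] For such $\epsilon$, the controller $u_i^*$ is measurable on $\mc D_\epsilon$. It is bounded near each state of $\mc D_\epsilon$, except possibly those with $h=\beta_i=0$. If $\alpha(\xi)=O(\xi^2)$ as $\xi\to0$, it is bounded near those states too, and $h$ is a valid NCBF on all of $\mc D_\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\beta_i\ne0$, Lemma~\ref{lem:rates} can give any component a nonzero rate. None of (E1)--(E3) holds, since each puts $v$ on $JK$.

If $\beta_i=0$, that is, $v\in JK$, then \eqref{eq:nu}--\eqref{eq:rateB} give
\[
\dot h_{\mc F}=0,\qquad(\dot\beta_i,\dot\beta_j,\dot\beta_k)=s\,(1,\,-\theta,\,\theta-1),
\]
with $s$ arbitrary. So the gradient of $\hF$ vanishes and that of $\beta_i$ does not. The gradient of $\beta_k$ vanishes exactly when $\theta=1$, that is, when $IJ\perp JK$. As $L_{ij}$ is the perpendicular to $IJ$ through $v\in JK$, this means $L_{ij}=JK$. Exchanging $j$ and $k$ gives (E3).

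(b) Let $\bfp\in\mc D_\epsilon$. If $h\ge0$, the input $\hat u_i=0$ is feasible. If $h<0$, then \eqref{eq:h} gives
\begin{equation}\label{eq:inside}
\beta_l\ge|h|>0,\qquad l=i,j,k.
\end{equation}
Choose $m$ with $\beta_m$ largest. By \eqref{eq:domain}, $-\beta_m$ is not almost active. Put $\rho=-\alpha(h)/3$, and let $\hat u_i$ be the input \eqref{eq:input} that Lemma~\ref{lem:rates} provides for the rates
\[
\dot h_{\mc F}=\rho,\qquad\dot\beta_m=2\rho,\qquad\dot\beta_l=-\rho\quad(l\ne m).
\]
Every component other than $-\beta_m$ has rate $\rho$, so \eqref{eq:dist} holds. The same construction applies to $j$ and $k$, and $(\hat u_i,\hat u_j,\hat u_k)$ satisfies \eqref{eq:central}.

If $\bfp\notin\mc D_\epsilon$, all three $-\beta_l$ are almost active, and $h\le\epsilon-1/3<0$. Their sum is constant. Adding their three constraints, in \eqref{eq:dist} or in \eqref{eq:central}, gives the contradiction $0\ge-\alpha(h)>0$.

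(c) Where $h<0$, the input $\hat u_i$ corresponds to
\[
s=-\frac{\rho}{2\beta_i\|\nu\|^2},\qquad
w=\frac{s\nu-\rho\,(3c_m-c_i-c_j-c_k)}{\beta_i},
\]
and $|h|\le\beta_i<1$ by \eqref{eq:inside}. By \eqref{eq:rateR} and \eqref{eq:input}, each compact subset of $\mc D_\epsilon$ therefore has a constant $M$ such that
\[
\|\hat u_i\|\le M\frac{|\alpha(h)|}{\beta_i^2}\le M\frac{|\alpha(h)|}{h^2}
\qquad\text{wherever }h<0.
\]
Elsewhere $\hat u_i=0$. Thus $\hat u_i$ is bounded near every state with $\beta_i\ne0$ or $h>0$. Since $h\ge-\beta_i$, only the states with $h=\beta_i=0$ remain. The second bound covers them when $\alpha(\xi)=O(\xi^2)$. The cost of $u_i^*$ is at most that of $\hat u_i$, so $u_i^*$ is locally bounded wherever $\hat u_i$ is.

The minimizer is the $W$-orthogonal projection of the nominal input onto the affine space defined by its tight constraints. For each of the finitely many subsets of constraints, the pseudoinverse formula for this projection is measurable. As $u_i^*$ is the cheapest feasible one of these candidates, it is measurable.

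Both arguments apply to the QP with constraints \eqref{eq:central}, using $(\hat u_i,\hat u_j,\hat u_k)$ for comparison. Lastly, adding a common positive constant to the three $R_l^2$ fixes $v$ and the $\beta_l$, and it raises $\hF$ by that constant. So the safe set is nonempty, and in fact meets every connected component of $\mc D_\epsilon$. This verifies Definition~\ref{def:valid}.
\end{proof}

\begin{remark}\label{rem:compare}
The states excluded in \cite[Theorem~5]{Funada23} are those where (E1), (E2), or (E3) holds for an almost-active $g$. Part~(a), with the nonemptiness of the safe set, therefore gives that theorem under the gradient criterion used there, on all of $\mc S$ and for every $\epsilon>0$. Parts~(b) and~(c) give it under Definition~\ref{def:valid}, on $\mc D_\epsilon$. The parameters reported in \cite{Funada23} are $\epsilon\in\{0.02,0.2\}$ and $\alpha(\xi)\in\{\xi^3,20\xi^3\}$, so they need no exceptions on $\mc D_\epsilon$.

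For other $\alpha$, part~(c) adds no exception to those of \cite{Funada23} as long as $\mc F_j\cap\mc F_k\ne\emptyset$. Indeed, $h=\beta_i=0$ puts $v$ on the segment from $J$ to $K$, which these two disks cover. Then $0\le\hF\le h=0$, so (E1) holds with $\hF$ active.
\end{remark}

\begin{remark}\label{rem:example}
The domain is not specified in \cite[Theorem~5]{Funada23}, and its feasibility claim is false if read on all of $\mc S$. Let $\triangle IJK$ be equilateral with side $6$, and let every $R_l=\sqrt{10}$. The FOVs overlap pairwise, every $\beta_l=1/3$, and $\hF=10-12=-2$. None of (E1)--(E3) holds for any member. Yet $h=-1/3$ is attained by all three $-\beta_l$, so their constraints are inconsistent for every $\epsilon$ and $\alpha$. By part~(b), $\mc D_\epsilon$ is the largest possible domain.
\end{remark}

\begin{remark}
Like \cite[Theorem~5]{Funada23}, Theorem~\ref{thm:main} concerns the NCBF of one trio. If Quadcopter~$i$ belongs to several trios, $u_i=0$ meets all of their constraints on $\mc C_i$. We make no claim about their joint feasibility outside $\mc C_i$.
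\end{remark}

\section{Conclusion}

We derived the validity of the hole-preventing NCBF of a noncollinear trio from the two identities \eqref{eq:rateF} and \eqref{eq:rateB}. When the radical center is off the line through the other two centers, one quadcopter can steer all four components, subject only to the barycentric coordinates summing to one. When it is on that line, the identities give the three exceptional cases of \cite{Funada23}. For $0<\epsilon<1/3$ and a cubic class-$\mc K$ function, these cases are harmless, and the NCBF is valid on the whole set where its constraints are feasible. Bounded inputs, and several trios outside the safe set, are left for future work.

\appendix[Proof of Theorem~\ref{thm:hole}]

If $h<0$, then every $\beta_l>0$ and $\hF<0$. So $v$ is inside $\triangle IJK$ and has positive power with respect to the three FOVs. No other FOV has smaller power at $v$, so $v$ is uncovered.

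For the converse, we locate a maximum of the power distance, as in \cite{vanManen05}. If there is a hole, $\mu=\min_ld_l$ attains a positive maximum over the closed triangle at some point $q$. Two intersecting disks cover the segment between their centers, so $q$ is an interior point.

Suppose that one power, say $d_k(q)$, exceeds $\mu(q)$. Moving $q$ slightly away from the line $IJ$, perpendicularly to it, increases both $d_i$ and $d_j$. It therefore increases $\mu$, a contradiction. Hence the three powers agree, and $q=v$. It follows that every $\beta_l>0$ and $\hF=-\mu(q)<0$, so $h<0$.\hfill$\square$

\begin{thebibliography}{11}

\bibitem{Funada23}
R.~Funada, M.~Santos, R.~Maniwa, J.~Yamauchi, M.~Fujita, M.~Sampei, and M.~Egerstedt, ``Distributed coverage hole prevention for visual environmental monitoring with quadcopters via nonsmooth control barrier functions,'' \emph{IEEE Trans. Robot.}, doi: 10.1109/TRO.2023.3347132; arXiv:2211.02872.

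\bibitem{Glotfelter18}
P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt, ``Boolean composability of constraints and control synthesis for multi-robot systems via nonsmooth control barrier functions,'' in \emph{Proc. IEEE Conf. Control Technol. Appl.}, 2018.

\bibitem{Glotfelter19}
P.~Glotfelter, I.~Buckley, and M.~Egerstedt, ``Hybrid nonsmooth barrier functions with applications to provably safe and composable collision avoidance for robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol.~4, no.~2, 2019.

\bibitem{Funada20}
R.~Funada, M.~Santos, T.~Gencho, J.~Yamauchi, M.~Fujita, and M.~Egerstedt, ``Visual coverage maintenance for quadcopters using nonsmooth barrier functions,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2020.

\bibitem{Aurenhammer87}
F.~Aurenhammer, ``Power diagrams: Properties, algorithms and applications,'' \emph{SIAM J. Comput.}, vol.~16, no.~1, pp.~78--96, 1987.

\bibitem{vanManen05}
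M.~van Manen and D.~Siersma, ``Power diagrams and Morse theory,'' arXiv:math/0508037.

\bibitem{Breeden23}
J.~Breeden and D.~Panagou, ``Compositions of multiple control barrier functions under input constraints,'' in \emph{Proc. Amer. Control Conf.}, 2023; arXiv:2210.01354.

\bibitem{Mousavi26}
S.~S. Mousavi, M.~H. Cohen, P.~Mestres, and A.~D. Ames, ``Feasibility and explicit safety filters for control barrier functions in linear systems,'' arXiv:2604.04235, 2026.

\bibitem{Alyaseen23}
M.~Alyaseen, N.~Atanasov, and J.~Cort\'es, ``Continuity and boundedness of minimum-norm CBF-safe controllers,'' arXiv:2306.07398, 2023.

\bibitem{Alyaseen24}
M.~Alyaseen, N.~Atanasov, and J.~Cort\'es, ``Safety-critical control of discontinuous systems with nonsmooth safe sets,'' arXiv:2412.15437, 2024.

\bibitem{Parigi14}
G.~Parigi and M.~Piastra, ``Gradient of the objective function for an anisotropic centroidal Voronoi tessellation (CVT) -- A revised, detailed derivation,'' arXiv:1408.5622, 2014.

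\end{thebibliography}

\end{document}
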